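# A Short Proof of the Variance Formula for Random Projections With Known Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Hastie and Church estimate the dot product of two vectors of known, nonzero norms from $k$ Gaussian random projections by solving a cubic likelihood equation. We give a short, elementary proof of their variance formula, including its $O(k^{-2})$ error term. The proof uses four moments of a chi-squared variable and no likelihood asymptotics, and it applies to every real root of the cubic. Continuing the same calculation gives their formulas for the bias, the third moment and the second-order variance.

## 1 Introduction

Random projections [1] replace long data vectors by short sketches from which distances and dot products can be estimated. Given $u_1,u_2\in\mathbb R^D$ and a matrix $\mathbf R\in\mathbb R^{D\times k}$ with i.i.d. $N(0,1)$ entries, one stores $v_i=\mathbf R^{\mathsf T}u_i/\sqrt k$ and estimates $u_1^{\mathsf T}u_2$ by $v_1^{\mathsf T}v_2$.

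Li, Hastie and Church [2] observed that storing the margins $\|u_i\|^2$ as well allows a better estimate. Their main result [2, Lemma 2] identifies the maximum likelihood estimator (MLE) as a root of a cubic. It gives the variance up to $O(k^{-2})$ and shows that the leading term is at most the variance of either of two simpler estimators.

Their proof computes the Fisher information and appeals to large-sample theory. This identifies the variance of the limiting normal law. Controlling the variance of the estimator itself takes more, and for that they use general higher-order likelihood expansions [2, Appendix C]. The cubic can also have several real roots, an event whose probability they bound separately.

### 1.1 Our Results

We prove their main result directly from the cubic. After normalization, the cubic reads

$$t=P-g(t)\Delta,\qquad g(t)=\frac{t}{1+t^2},$$

where $P$ is the projected dot product and $\Delta$ is the total error in the projected margins. This form of the equation is known [4]. Our observation is that **$g$ and its derivatives are bounded on the whole real line**, so the equation can be expanded with an error bound that holds for every sample and every real root. The expansion takes three lines, and the variance follows by squaring it.

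No consistency argument, choice of root or exceptional event is involved, and the error term is uniform in the angle between the two vectors. The same expansion, carried further, proves [2, Lemma 3].

## 2 The Estimator and Its Moments

Throughout, $u_1,u_2$ are nonzero, $\mathbf R$ is Gaussian as above, and

$$a=u_1^{\mathsf T}u_2,\qquad m_1=\|u_1\|^2,\qquad m_2=\|u_2\|^2 .$$

The margins $m_1,m_2$ are known. The two unbiased estimators used for comparison in [2] are the margin-free and simple-margin estimators,

$$\hat a_{MF}=v_1^{\mathsf T}v_2,\qquad \hat a_{SM}=\tfrac12\left(m_1+m_2-\|v_1-v_2\|^2\right).$$

Let $\hat a$ be any measurable choice of a real root $b$ of

$$b^3-b^2\,v_1^{\mathsf T}v_2+b\left(m_1\|v_2\|^2+m_2\|v_1\|^2-m_1m_2\right)-m_1m_2\,v_1^{\mathsf T}v_2=0. \tag{1}$$

All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $k\ge1$, on $u_1,u_2$, or on the choice of root.

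The first lemma contains [2, Lemma 2]. Appendix A gives its complete proof.

**Lemma 1.** *(i) If $a^2<m_1m_2$, then almost surely the likelihood has a maximizer in $(-\sqrt{m_1m_2},\sqrt{m_1m_2})$, and every maximizer solves (1).*

*(ii) For every choice of root $\hat a$, and in particular for the MLE,*

$$\operatorname{Var}(\hat a)=\frac Vk+O\!\left(\frac{m_1m_2}{k^2}\right),\qquad V=\frac{(m_1m_2-a^2)^2}{m_1m_2+a^2}. \tag{2}$$

*For fixed $u_1,u_2$, the law of $\sqrt k(\hat a-a)$ converges to $N(0,V)$ as $k\to\infty$.*

*(iii) The leading term satisfies*

$$V/k\le\min\left(\operatorname{Var}(\hat a_{MF}),\operatorname{Var}(\hat a_{SM})\right). \tag{3}$$

Parts (ii) and (iii) include the collinear case $a^2=m_1m_2$. There $(v_1,v_2)$ has no density, the projections reveal $a$ exactly, and $a$ is itself a root of (1).

The second lemma contains [2, Lemma 3] and is proved in Appendix B. It is not needed for Lemma 1.

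**Lemma 2.** *Put $s=\sqrt{m_1m_2}$ and $q=(m_1m_2-a^2)/(m_1m_2+a^2)$. For every choice of root $\hat a$,*

$$\mathrm E(\hat a-a)=O(s/k^2), \tag{4}$$

$$\mathrm E(\hat a-a)^3=-\frac{2a(3m_1m_2+a^2)q^3}{k^2}+O(s^3/k^3), \tag{5}$$

$$\operatorname{Var}(\hat a)=\frac Vk+\frac{4m_1m_2\,q^4}{k^2}+O(s^2/k^3). \tag{6}$$

As in [2], the comparison (3) concerns the leading term. It cannot hold for the exact variance in general: at $a=0$, (6) exceeds $\operatorname{Var}(\hat a_{MF})=m_1m_2/k$ for large $k$.

## 3 Some Earlier Work On This Estimator

The estimator and the formulas (1)–(6) are due to [2]. Statistically, the problem is the classical one of estimating a bivariate normal correlation with known variances. Améndola and Zwiernik [5] describe the roots of its cubic in detail. The passage to sums and differences that we use is standard for this model.

The closest work is on control variates. Kang and Hooker [3] used the margins as control variates for random projections. Kang, Wang, Zhang, Pratap, Verma and Wong [4] proved that, under conditions on an exponential family, the MLE and the optimal control variate estimator have the same asymptotic variance. They also wrote the likelihood equation as a fixed-point equation, which here is (10). Anderson [6] had earlier treated likelihood equations for linear covariance models by iterated generalized least squares.

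The variable $Z$ in our proof is the error of the optimal control variate estimator, so neither $Z$ nor (10) is new. The equivalence theorem of [4] obtains the asymptotic variance of the MLE from the Fisher information. We instead compare each root with $Z$ sample by sample, which avoids that theory and gives the error term in (2).

Finding moments by Taylor expansion in sample averages is also classical [7, Section 27.7], and Efron [8] treats second-order variances in curved exponential families. The proofs below invoke none of these results.

## 4 Conclusion

For Gaussian projections with known margins, every real root of the likelihood equation differs from one linear statistic by a quadratically small amount. This follows from the bounds on $t/(1+t^2)$ and its derivatives, and it reduces the variance formula of [2] to low-order chi-squared moments.

## A Proof of Lemma 1

**Normalization.** Put $s=\sqrt{m_1m_2}$, $\rho=a/s$, $x=v_1/\sqrt{m_1}$ and $y=v_2/\sqrt{m_2}$. The pairs $(x_j,y_j)$ are i.i.d. centered normal, with variances $1/k$ and covariance $\rho/k$. So $x+y$ and $x-y$ are independent, with i.i.d. centered normal coordinates of variance $2(1\pm\rho)/k$. Hence

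$$U=\tfrac12\|x+y\|^2=(1+\rho)(1+\xi),\qquad W=\tfrac12\|x-y\|^2=(1-\rho)(1+\eta),$$

where $\xi,\eta$ are independent copies of $\chi^2_k/k-1$. (If $\rho=\pm1$, one of $U,W$ vanishes, and the corresponding copy is auxiliary.) Their moments are

$$\mathrm E\xi=0,\qquad \mathrm E\xi^2=\frac2k,\qquad \mathrm E\xi^3=\frac8{k^2},\qquad \mathrm E\xi^4=\frac{12}{k^2}+\frac{48}{k^3}. \tag{7}$$

Define

$$\begin{aligned}P&=x^{\mathsf T}y=\tfrac12(U-W)=\rho+\tfrac12\big((1+\rho)\xi-(1-\rho)\eta\big),\\ \Delta&=\|x\|^2+\|y\|^2-2=U+W-2=(1+\rho)\xi+(1-\rho)\eta .\end{aligned} \tag{8}$$

**Part (i).** Up to an additive constant, the log likelihood of a correlation $t\in(-1,1)$ is

$$l(t)=-\frac k2\left(\log(1+t)+\frac U{1+t}+\log(1-t)+\frac W{1-t}\right).$$

If $|\rho|<1$, then $U,W>0$ almost surely, so $l\to-\infty$ at both endpoints. A maximizer therefore exists, and every maximizer is a zero of

$$l'(t)=-k\,\frac{(1+t^2)(t-P)+t\Delta}{(1-t^2)^2}. \tag{9}$$

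With $t=b/s$, the numerator of this fraction, multiplied by $s^3$, is the left side of (1). This proves (i).

**Part (ii).** Dividing that numerator by $1+t^2$ shows that, for any $|\rho|\le 1$, the real roots of (1) correspond to the solutions of

$$t=P-g(t)\Delta,\qquad g(t)=\frac t{1+t^2}. \tag{10}$$

Since $g(t)=\operatorname{Re}\frac1{t+i}$, we have $|g^{(j)}(t)|\le j!$ for all real $t$ and all $j\ge0$. Let $e=\hat a/s-\rho$ be the normalized error. Then (10) becomes

$$e=Z-\big(g(\rho+e)-g(\rho)\big)\Delta, \tag{11}$$

where, by (8),

$$Z=P-\rho-g(\rho)\Delta=\frac{1-\rho^2}{2(1+\rho^2)}\big((1-\rho)\xi-(1+\rho)\eta\big). \tag{12}$$

By (7), $\mathrm EZ=0$ and $\mathrm EZ^2=\sigma^2/k$, where $\sigma^2=(1-\rho^2)^2/(1+\rho^2)=V/s^2$.

Put $h=\sqrt{\xi^2+\eta^2}$, so that $Z$ and $\Delta$ are $O(h)$. Apply the bounds on $g$, $g'$ and $g''$ to (11), in that order. For every sample,

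$$\begin{aligned}e&=O(h),\\ e-Z&=O(|e|h)=O(h^2),\\ e-Z&=-g'(\rho)e\Delta+O(e^2h)=-g'(\rho)Z\Delta+O(h^3).\end{aligned} \tag{13}$$

Consequently,

$$e^2=Z^2+2Z(e-Z)+(e-Z)^2=Z^2-2g'(\rho)Z^2\Delta+O(h^4).$$

The product $Z^2\Delta$ is a cubic form in $\xi,\eta$ with bounded coefficients. By (7) and independence, both $\mathrm E(Z^2\Delta)$ and $\mathrm Eh^4$ are $O(k^{-2})$. Also $|\mathrm Ee|\le\mathrm E|e-Z|=O(\mathrm Eh^2)=O(k^{-1})$. Thus

$$\operatorname{Var}(e)=\mathrm Ee^2-(\mathrm Ee)^2=\sigma^2/k+O(k^{-2}),$$

which is (2). Finally, $\sqrt k\,\mathrm E|e-Z|\to0$, and $Z$ is an average of $k$ i.i.d. centered variables of variance $\sigma^2$. The central limit theorem gives the normal limit.

**Part (iii).** By (7) and (8),

$$k\operatorname{Var}(\hat a_{MF})=s^2(1+\rho^2)\ge s^2\sigma^2.$$

Next, $\|v_1-v_2\|^2$ is distributed as $d\chi_k^2/k$, where $d=m_1+m_2-2a\ge2s(1-\rho)\ge0$. So

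$$k\operatorname{Var}(\hat a_{SM})=d^2/2\ge2s^2(1-\rho)^2\ge s^2\sigma^2,$$

where the last step uses $(1+\rho)^2\le2(1+\rho^2)$. ∎

## B Proof of Lemma 2

We keep the notation of Appendix A. A *form* will mean a homogeneous polynomial in $\xi,\eta$ whose coefficients are bounded uniformly in $\rho$.

**Means of forms.** For each fixed $n\le6$, a form of degree $n$ has mean $O(k^{-\lceil n/2\rceil})$. To see this, write $\xi$ as an average of $k$ i.i.d. centered variables and expand $\mathrm E\xi^n$. Only index tuples in which no index occurs exactly once contribute, and there are $O(k^{\lfloor n/2\rfloor})$ of them. This proves the claim for $\xi^n$ and $\eta^n$, and independence gives it for mixed monomials. In particular, forms of degree 5 and the form $h^6$ have mean $O(k^{-3})$.

**The expansion.** Let $g_j=g^{(j)}(\rho)/j!$. By (11), Taylor's theorem and $e=O(h)$,

$$e=Z-\Delta(g_1e+\dots+g_ne^n)+O(h^{n+2}),\qquad n=1,2,3.$$

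Suppose first that $h\le1$. Starting from $e=Z+O(h^2)$ and substituting in the right side for $n=1,2,3$ in turn gives

$$e=Z+Z_2+Z_3+Z_4+O(h^5), \tag{14}$$

with the forms

$$Z_2=-g_1Z\Delta,\qquad Z_3=g_1^2Z\Delta^2-g_2Z^2\Delta,\qquad Z_4=-\Delta\left(g_1Z_3+2g_2ZZ_2+g_3Z^3\right).$$

Squaring and cubing, we obtain

$$\begin{aligned}e^2&=Z^2-2g_1Z^2\Delta+3g_1^2Z^2\Delta^2-2g_2Z^3\Delta+F+O(h^6),\\ e^3&=Z^3-3g_1Z^3\Delta+G+O(h^6),\end{aligned} \tag{15}$$

where $F,G$ are forms of degree 5. For $h>1$, (14) and (15) hold as well, because $e=O(h)$ and every term is then bounded by a constant times the stated remainder.

**Expectations.** Here $q=(1-\rho^2)/(1+\rho^2)$ and $g_1=q/(1+\rho^2)$. From (7), (8) and (12),

$$\mathrm EZ\Delta=0,\qquad \mathrm EZ^2=\frac{q^2(1+\rho^2)}k,\qquad \mathrm E\Delta^2=\frac{4(1+\rho^2)}k,$$

$$\mathrm EZ^2\Delta=\frac{4q^3(1+\rho^2)}{k^2},\qquad \mathrm EZ^3=-\frac{2\rho(3+\rho^2)q^3}{k^2}.$$

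Since $\xi,\eta$ are independent and centered, and $\mathrm E\xi^4=3(\mathrm E\xi^2)^2+O(k^{-3})$, fourth moments of linear forms obey the Gaussian pairing rule up to $O(k^{-3})$. As $\mathrm EZ\Delta=0$, this gives

$$\mathrm EZ^3\Delta=O(k^{-3}),\qquad \mathrm EZ^2\Delta^2=\mathrm EZ^2\,\mathrm E\Delta^2+O(k^{-3}).$$

In (14), $Z$ and $Z_2$ have mean zero, $Z_3$ and $Z_4$ have mean $O(k^{-2})$, and $\mathrm Eh^5\le(\mathrm Eh^6)^{5/6}=O(k^{-5/2})$. Hence $\mathrm Ee=O(k^{-2})$. Taking expectations in (15),

$$\mathrm Ee^2=\frac{\sigma^2}k-\frac{8q^4}{k^2}+\frac{12q^4}{k^2}+O(k^{-3}),\qquad \mathrm Ee^3=-\frac{2\rho(3+\rho^2)q^3}{k^2}+O(k^{-3}).$$

Since $\hat a-a=se$ and $(\mathrm Ee)^2=O(k^{-4})$, formulas (4)–(6) follow. ∎

## References

1. S. Vempala. *The Random Projection Method.* American Mathematical Society, 2004.
2. P. Li, T. J. Hastie and K. W. Church. Improving random projections using marginal information. In *COLT*, 635–649, 2006.
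3. K. Kang and G. Hooker. Random projections with control variates. In *ICPRAM*, 138–147, 2017.
4. K. Kang, K. Wang, D. Zhang, R. Pratap, B. D. Verma and B. H. W. Wong. It's all in the (exponential) family: an equivalence between maximum likelihood estimation and control variates for sketching algorithms. In *AISTATS*, PMLR 300:3673–3681, 2026. arXiv:2601.22378.
5. C. Améndola and P. Zwiernik. Likelihood geometry of correlation models. arXiv:2012.03903, 2020.
6. T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. *Annals of Statistics* 1:135–141, 1973.
7. H. Cramér. *Mathematical Methods of Statistics.* Princeton University Press, 1946.
8. B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics* 3:1189–1242, 1975.
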